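\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{coro}{\sc Corollary}[section]
\theoremstyle{definition}
\newtheorem{rema}{\sc Remark}[section]
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\topr}{\stackrel{p}{\longrightarrow}}
\newcommand{\sumI}{\sum\nolimits_{\rm I}}
\newcommand{\sumII}{\sum\nolimits_{\rm II}}
\newcommand{\sumH}{\sum\nolimits_{H}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Nor}{\mathcal N}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Homogenized Online Updating Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
New covariates may become observable partway through a data stream. For this situation Lin, Lu and Li (2021) proposed a homogenized online estimator. Their main result is its asymptotic normality, stated first for uncorrelated and then for correlated covariates. We treat both cases by one short argument, which uses an exact identity and the classical limit theorems for i.i.d.\ sums. The theorem for uncorrelated covariates is obtained in full, under weaker conditions and with random weights allowed. The theorem for correlated covariates is false as stated, because it leaves out the sampling error of the homogenizing matrix. We give a counterexample, derive the correct limit from the same identity, and determine when the extra term vanishes.
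\end{abstract}

\section{Introduction}

A regression that is fitted over a long period seldom keeps the same covariates. Suppose that data come in blocks ${\cal D}_1,{\cal D}_2,\dots$, that the first $k$ blocks record a response $y$ and covariates $x$, and that later blocks also record covariates $z$. The two periods are described by
\begin{equation}\label{models}
y=x^T\beta^0+\varepsilon\qquad\mbox{and}\qquad y=x^T\beta+z^T\theta+e .
\end{equation}
Lin, Lu and Li (2021), cited below as LLL, write $\beta^0=\beta+B\theta$, replace $B$ by an estimator $\widehat B$, and estimate $(\beta,\theta)$ from running summaries of both periods. Their main theorem (Theorem 3.1 of LLL) gives asymptotic normality when $x$ and $z$ are uncorrelated, with no restriction on the number of blocks. Their Theorem 3.2 is the companion statement for correlated covariates. The work in their proofs lies in two places.
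\begin{itemize}
\item In the uncorrelated case, the early error is expanded in terms of the unobserved $z$. This creates a bias term. Its variance is a mixed fourth moment, which must be factorized and then recombined with the variance of $e$.
\item In the correlated case, a second estimator is built from the true $B$ and compared with the actual one by block matrix inversion. The limit argument is then repeated.
\end{itemize}
We remove both steps by leaving each observation in the model of its own period. The resulting proof has the following features.
\begin{itemize}
\item[1)] One identity serves both cases. There is no bias term from the unobserved covariates, no fourth-moment calculation, no second estimator and no block inversion.
\item[2)] Limit theorems are applied only to unweighted i.i.d.\ sums. This proves Theorem 3.1 of LLL at full strength, and shows that the weights may be estimated and the covariates need not be centered.
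\item[3)] The effect of $\widehat B$ is one explicit term of the identity. This term is not negligible in general, so Theorem 3.2 of LLL cannot be proved as stated. We prove a corrected version.
\end{itemize}

We now indicate what is taken from earlier work. The estimator and the relation $\beta^0=\beta+B\theta$ are as in LLL. Passing from a linear estimating equation to a normal limit by Slutsky's lemma is classical (see, e.g., Newey and McFadden, 1994), and LLL do so too. Our simplification is a shorter route within that scheme, not a new limit theorem. The reduction of online least squares to cumulative sums is in Schifano et al.\ (2016). For other methods for streams with new variables, see Wang et al.\ (2018) and Yang and Yao (2026).

Homogenization is also a form of regression imputation (see, e.g., Dagenais, 1973; Gourieroux and Monfort, 1981; Gill, 1986; Abrevaya and Donald, 2017), and it is well known that a first-step estimate can change an asymptotic variance (Pagan, 1984; Murphy and Topel, 1985). The closest calculation that we know is that of Farbmacher and Kann (2019). For a different estimator, two-stage least squares with an imputed regressor, they separate complete from incomplete observations and obtain a correction of the same type under fourth moments. For the estimator studied here we know of no proofs other than those in LLL.

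Section 2 sets up the models and the estimator. Section 3 states the results, Section 4 works out the counterexample, and Section 5 concludes. All proofs are in the Appendix, and they use no result of LLL.

\section{Methodology}

\subsection{Models}

The observations are independent copies of $(y,x,z)$, with $x\in\mathbb R^p$ and $z\in\mathbb R^q$, and $z$ is not recorded in ${\cal D}_1,\dots,{\cal D}_k$. As in Section 2.1 of LLL, both models in (\ref{models}) hold, with
\begin{equation}\label{errors}
E[\varepsilon|x]=0,\quad E[\varepsilon^2|x]=\sigma_\varepsilon^2,\qquad
E[e|x,z]=0,\quad E[e^2|x,z]=\sigma^2
\end{equation}
for finite constants $\sigma_\varepsilon^2$ and $\sigma^2$. Put
\[
\eta=\begin{pmatrix}\beta\\ \theta\end{pmatrix},\qquad
s=\begin{pmatrix}x\\ z\end{pmatrix},\qquad
P=\begin{pmatrix}I_p&0\\0&0\end{pmatrix},\qquad
t=Ps=\begin{pmatrix}x\\ 0\end{pmatrix}.
\]
Throughout, the matrix
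\[
\Sigma=E[ss^T]=\begin{pmatrix}\Sigma_{xx}&\Sigma_{xz}\\ \Sigma_{zx}&\Sigma_{zz}\end{pmatrix}
\]
is finite and positive definite, and $B=\Sigma_{xx}^{-1}\Sigma_{xz}$.

At a time $j>k$, let $\sumI$ run over the $n$ observations in ${\cal D}_1,\dots,{\cal D}_k$, let $\sumII$ run over the $m$ observations in ${\cal D}_{k+1},\dots,{\cal D}_j$, and let $N=n+m$. In LLL these counts are called $N_k$, $M_k$ and $N_j$. Limits are taken as $N\to\infty$ with the law of $(y,x,z)$ fixed. The indices $k,j$ and the block sizes are non-random and may vary with $N$.

\subsection{The homogenized estimator}

Let $w_1,w_2$ be weights, let $\widehat B$ be a $p\times q$ matrix, and define
\begin{equation}\label{estimator}
\begin{gathered}
A=w_1\Big(\sumI tx^T\Big)(I_p,\widehat B)+w_2\sumII ss^T,\\
g=w_1\sumI ty+w_2\sumII sy,\qquad
\widetilde\eta=\begin{pmatrix}\widetilde\beta\\ \widetilde\theta\end{pmatrix}=A^{-1}g .
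\end{gathered}
\end{equation}
This is the estimator of LLL with its blocks collected into one matrix. We set $\widetilde\eta=0$ if $A$ is singular. In each result below, that event has probability tending to zero.

LLL use $w_1=1/\overline\sigma_\varepsilon$ and $w_2=1/\sigma_0$, where $\overline\sigma_\varepsilon^2=\theta_0^TE_0[zz^T]\theta_0+\sigma_0^2$. In their Theorems 3.1 and 3.2 the initial choices $\sigma_0$, $\theta_0$ and $E_0[zz^T]$ are non-random. We assume only that
\[
w_1\topr a,\qquad w_2\topr b\qquad\mbox{for constants } a,b>0 .
\]

{\bf Case 1: $x$ and $z$ are uncorrelated.} Here $\Sigma_{xz}=0$ and $\widehat B=B=0$.

{\bf Case 2: $x$ and $z$ may be correlated.} Here $\widehat B$ is the empirical version of $B$,
\begin{equation}\label{Bhat}
\widehat B=\Big(\sumH xx^T\Big)^{-1}\sumH xz^T ,
\end{equation}
where $H$ is a non-random set of $h$ observations from the second period, and $\widehat B=0$ if the inverse does not exist. The choice in LLL is $H={\cal D}_{k+1}$.

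The online form of the estimator needs no separate analysis. Let $S_j$ and $Y_j$ be the design matrix and response vector of ${\cal D}_j$. With the time index displayed, the update is
\[
A_j=A_{j-1}+w_2S_j^TS_j,\qquad A_j\widetilde\eta_j=A_{j-1}\widetilde\eta_{j-1}+w_2S_j^TY_j .
\]
It starts from the first-period least squares estimator with $\widetilde\theta_k=0$, for which $A_k\widetilde\eta_k=w_1\sumI ty$. Summing the updates gives (\ref{estimator}). The Case 2 recursion printed in LLL omits the term containing $\widehat B$ from $A_{j-1}$. Their closed form and their proof both concern (\ref{estimator}), and we follow these. The omission has no effect at $j=k+1$.

\section{Theoretical properties}

For $0<\rho\le1$, define
\begin{equation}\label{matrices}
\Omega=\{a(1-\rho)P+b\rho I\}\,\Sigma,\qquad
\Phi=a^2\sigma_\varepsilon^2(1-\rho)\,P\Sigma P+b^2\sigma^2\rho\,\Sigma .
\end{equation}
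The matrix $\Omega$ is a positive diagonal matrix times $\Sigma$, so it is invertible. We write $\Omega^{-T}$ for the transpose of its inverse.

\begin{theorem}\label{main}
Suppose that $m/N\to\rho>0$. In Case 1, and more generally for any $\widehat B$ such that
\begin{equation}\label{small}
nN^{-1/2}(\widehat B-B)\topr0,
\end{equation}
we have
\begin{equation}\label{limit}
\sqrt N(\widetilde\eta-\eta)\tod\Nor\big(0,\ \Omega^{-1}\Phi\,\Omega^{-T}\big).
\end{equation}
\end{theorem}

The following remark matches this with the two statements in LLL.

\begin{rema}\label{compare}\hfill
\begin{itemize}
\item[1)] Theorem 3.1 of LLL assumes that $x$ and $z$ are centered and uncorrelated, that $\Sigma_{xx}$ and $\Sigma_{zz}$ are positive definite, and that $\rho\ne0$. Then $\Sigma=\diag(\Sigma_{xx},\Sigma_{zz})$ is positive definite and we are in Case 1. With $a=1/\overline\sigma_\varepsilon$ and $b=1/\sigma_0$,
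\begin{align*}
\Omega&=\diag\Big(\Big\{\frac{1-\rho}{\overline\sigma_\varepsilon}+\frac{\rho}{\sigma_0}\Big\}\Sigma_{xx},\ \frac{\rho}{\sigma_0}\Sigma_{zz}\Big),\\
\Phi&=\diag\Big(\Big\{\frac{\sigma_\varepsilon^2(1-\rho)}{\overline\sigma_\varepsilon^2}+\frac{\sigma^2\rho}{\sigma_0^2}\Big\}\Sigma_{xx},\ \frac{\sigma^2\rho}{\sigma_0^2}\Sigma_{zz}\Big).
\end{align*}
These are their $\Omega_\rho$ and $\Phi_\rho$, so (\ref{limit}) is exactly their conclusion. The number of blocks is unrestricted. We use neither their further assumption that $zz^T$ is uncorrelated with $x$ nor their formula $\sigma_\varepsilon^2=\theta^T\Sigma_{zz}\theta+\sigma^2$.
\item[2)] In Case 2, (\ref{limit}) is the conclusion of Theorem 3.2 of LLL after two misprints are repaired. The moments $E[zx^T]$ and $E[xz^T]$ in their $\Omega^c_\rho$ must be interchanged for the dimensions to agree, and the last inverse in their covariance must be transposed. Our conditions that $\rho>0$ and $\Sigma$ is nonsingular say precisely that this inverse exists.
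\item[3)] Condition (\ref{small}) holds when $B$ is known. It also holds when ${\cal D}_1,\dots,{\cal D}_{k+1}$ stay fixed, $H={\cal D}_{k+1}$ and $j\to\infty$.
\end{itemize}
\end{rema}

We also recover Corollary 3.1 of LLL. Its endpoint $\rho=0$ is outside the range of the theorem and needs the implicit condition $m\to\infty$.

\begin{coro}\label{cor}
In Case 1, suppose that $m\to\infty$ and $m/N\to\rho\in[0,1]$. Then $\sqrt N(\widetilde\beta-\beta)$ and $\sqrt m(\widetilde\theta-\theta)$ converge jointly to independent centered normal vectors with covariances
\[
\frac{a^2\sigma_\varepsilon^2(1-\rho)+b^2\sigma^2\rho}{\{a(1-\rho)+b\rho\}^2}\,\Sigma_{xx}^{-1}
\qquad\mbox{and}\qquad\sigma^2\Sigma_{zz}^{-1}.
\]
\end{coro}

In Case 2, the proof in LLL relies on consistency of $\widehat B$, which holds when $h\to\infty$. Consistency does not imply (\ref{small}), and the next theorem gives the actual behavior. Put $\delta^2=\theta^T(\Sigma_{zz}-\Sigma_{zx}\Sigma_{xx}^{-1}\Sigma_{xz})\theta$, which is positive when $\theta\ne0$.

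\begin{theorem}\label{corrected}
Let $\widehat B$ be given by (\ref{Bhat}). Suppose that $m/N\to\rho>0$, $h\to\infty$ and $\kappa_N:=n^2/(Nh)\to\kappa\in[0,\infty]$. If $\kappa<\infty$, then
\[
\sqrt N(\widetilde\eta-\eta)\tod
\Nor\big(0,\ \Omega^{-1}\{\Phi+\kappa a^2\delta^2P\Sigma P\}\,\Omega^{-T}\big).
\]
If $\kappa=\infty$ and $\theta\ne0$, then $\sqrt N\|\widetilde\eta-\eta\|\topr\infty$.
\end{theorem}

\begin{rema}
Let $\theta\ne0$, as LLL assume, and let $h\to\infty$ and $\rho>0$.
\begin{itemize}
\item[1)] Applying Theorem \ref{corrected} along subsequences shows that (\ref{limit}) holds if and only if $\kappa_N\to0$. Since $h\le m$, we have $\liminf\kappa_N\ge(1-\rho)^2/\rho$. Hence the limit claimed in Theorem 3.2 of LLL is incorrect for every $0<\rho<1$. If in addition $h=o(N)$, the rate $N^{-1/2}$ fails as well.
\item[2)] The gap in that proof is the replacement of $\widehat B$ by $B$. The resulting change in the estimator is $o_p(1)$, whereas $o_p(N^{-1/2})$ is required.
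\end{itemize}
\end{rema}

\section{A numerical example}

Let $x,v,e$ be independent standard normal variables, $z=x+v$ and $y=x+z+e$. Then $\beta=\theta=B=1$, $\varepsilon=v+e$, $\sigma_\varepsilon^2=2$ and $\sigma^2=\delta^2=1$. Take $j=k+1$, $h=m$ and $n=2m$, so that $\rho=1/3$ and $\kappa=4/3$. The initial choices $\sigma_0=\theta_0=1$ and $E_0[z^2]=3$ give $a=1/2$ and $b=1$. Every hypothesis of Theorem 3.2 of LLL holds, and
\[
\Sigma=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
\Omega^{-1}=\begin{pmatrix}3&-3\\-3/2&3\end{pmatrix},\qquad
\Phi=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
Formula (\ref{limit}) would give $\sqrt N(\widetilde\beta-\beta)$ the limiting variance $6$. By Theorem \ref{corrected}, the true value is $6+3=9$. The missing part can be seen directly, since identity (\ref{identity}) below gives
\[
\widetilde\beta-\beta=\frac1n\sumI x\varepsilon-\frac1m\sumII ve-\frac1m\sumII xv+o_p(N^{-1/2}).
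\]
The three averages are uncorrelated and each has variance $1/m=3/N$. The third is the contribution of $\widehat B-B$.

The discrepancy does not depend on how the printed statement is read. Without the transpose, its $(1,1)$ entry is $9/2$. If $\sigma_\varepsilon^2$ is replaced by $\theta^2E[z^2]+\sigma^2=3$, the entry is $15/2$ with the transpose and $6$ without it. Since $j=k+1$, the example also covers the recursion as printed.

\section{Conclusions and future works}

The asymptotic normality of the homogenized estimator follows from one identity and the limit theorems for two independent i.i.d.\ samples. For uncorrelated covariates this yields the theorem of LLL and its corollary in full. For correlated covariates their statement needs a correction, whose size is governed by $n^2/(Nh)$.

We have not examined the $F$-statistics of LLL or their extension to repeated additions of covariates. In the latter, each estimated homogenizing matrix can be expected to add a variance term of its own.

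\section*{References}
\begin{description}
\item Abrevaya, J. and Donald, S. G. (2017). A GMM approach for dealing with missing data on regressors. {\it Review of Economics and Statistics}, {\bf 99}, 657--662.
\item Dagenais, M. G. (1973). The use of incomplete observations in multiple regression analysis: a generalized least squares approach. {\it Journal of Econometrics}, {\bf 1}, 317--328.
\item Farbmacher, H. and Kann, A. (2019). On the effect of imputation on the 2SLS variance. {\it arXiv}:1903.11004.
\item Gill, R. D. (1986). A note on some methods for regression analysis with incomplete observations. {\it Sankhy\=a, Series B}, {\bf 48}, 19--30.
\item Gourieroux, C. and Monfort, A. (1981). On the problem of missing data in linear models. {\it Review of Economic Studies}, {\bf 48}, 579--586.
\item Lin, L., Lu, J. and Li, W. (2021). Online updating statistics for heterogenous updating regressions via homogenization techniques. {\it arXiv}:2106.12370.
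\item Murphy, K. M. and Topel, R. H. (1985). Estimation and inference in two-step econometric models. {\it Journal of Business and Economic Statistics}, {\bf 3}, 370--379.
\item Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. {\it Handbook of Econometrics}, {\bf 4}, 2111--2245.
\item Pagan, A. (1984). Econometric issues in the analysis of regressions with generated regressors. {\it International Economic Review}, {\bf 25}, 221--247.
\item Schifano, E. D., Wu, J., Wang, C., Yan, J. and Chen, M. H. (2016). Online updating of statistical inference in the big data setting. {\it Technometrics}, {\bf 58}, 393--403.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Wang, C., Chen, M. H., Wu, J., Yan, J., Zhang, Y. and Schifano, E. (2018). Online updating method with new variables for big data streams. {\it Canadian Journal of Statistics}, {\bf 46}, 123--146.
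\item Yang, Y. and Yao, F. (2026). Online sparse regression with expanding observables. {\it arXiv}:2606.00478.
\end{description}

\section{Appendix: Proofs}

We use Slutsky's lemma and two textbook limits (van der Vaart, 1998, Chapter 2). Let $\xi_1,\dots,\xi_r$ be independent copies of a fixed random vector $\xi$, and let $r/N\to\lambda\in[0,1]$.
\begin{description}
\item[(LLN)] If $E\|\xi\|<\infty$, then $N^{-1}\sum_i\xi_i\topr\lambda E[\xi]$.
\item[(CLT)] If $E[\xi]=0$ and $E\|\xi\|^2<\infty$, then $N^{-1/2}\sum_i\xi_i\tod\Nor(0,\lambda E[\xi\xi^T])$.
\end{description}
For $\lambda=0$, both are consequences of Markov's inequality.

\medskip
\noindent{\it Proof of Theorem \ref{main}.}
Multiplying both models in (\ref{models}) by $x$ and taking expectations gives $\beta^0=(I_p,B)\eta$. In $g$, substitute $y=x^T(I_p,B)\eta+\varepsilon$ in the first sum and $y=s^T\eta+e$ in the second. When $A$ is invertible, this gives
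\begin{equation}\label{identity}
(A/N)\,\sqrt N(\widetilde\eta-\eta)=U-R,
\end{equation}
where
\[
U=\frac{w_1}{\sqrt N}\sumI t\varepsilon+\frac{w_2}{\sqrt N}\sumII se,\qquad
R=\frac{w_1}{\sqrt N}\Big(\sumI tx^T\Big)(\widehat B-B)\theta .
\]
Since $\sumI tx^T=O_p(n)$, condition (\ref{small}) gives $R=o_p(1)$, and replacing $\widehat B$ by $B$ changes $A/N$ by $O_p(nN^{-1}\|\widehat B-B\|)=o_p(1)$. In Case 1 both quantities are zero. As $E[tx^T](I_p,B)=P\Sigma$, (LLN) yields
\begin{equation}\label{lln}
A/N\topr a(1-\rho)P\Sigma+b\rho\Sigma=\Omega .
\end{equation}
By (\ref{errors}), $t\varepsilon$ and $se$ are centered, with covariances $\sigma_\varepsilon^2P\Sigma P$ and $\sigma^2\Sigma$. The two unweighted sums in $U$ are independent, so (CLT) and Slutsky's lemma yield
\begin{equation}\label{clt}
U\tod\Nor(0,\Phi).
\end{equation}
Because $\Omega$ is invertible, so is $A$ with probability tending to one. Slutsky's lemma applied to (\ref{identity}) now gives (\ref{limit}). $\Box$

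\medskip
\noindent{\it Proof of Corollary \ref{cor}.}
For $\rho>0$, multiply the last $q$ coordinates in (\ref{limit}) by $\sqrt{m/N}$. For $\rho=0$, put $D=\diag(\sqrt N I_p,\sqrt m I_q)$. Since $R=0$ and $N^{-1/2}\sumII xe=o_p(1)$, identity (\ref{identity}) becomes
\[
(D^{-1}AD^{-1})\,D(\widetilde\eta-\eta)=
\begin{pmatrix}w_1N^{-1/2}\sumI x\varepsilon+o_p(1)\\[2pt] w_2m^{-1/2}\sumII ze\end{pmatrix}.
\]
The upper right block of $D^{-1}AD^{-1}$ is $w_2\sqrt{m/N}\,m^{-1}\sumII xz^T=o_p(1)$, and the lower left block is its transpose. By (LLN), the matrix therefore tends to $\diag(a\Sigma_{xx},b\Sigma_{zz})$. By (CLT) and independence, the right side tends to a centered normal vector with covariance $\diag(a^2\sigma_\varepsilon^2\Sigma_{xx},b^2\sigma^2\Sigma_{zz})$. Slutsky's lemma completes the proof. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{corrected}.}
By (LLN), $\widehat B\topr B$. Hence (\ref{identity}), (\ref{lln}) and (\ref{clt}) remain valid, and only $R$ has to be evaluated.

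Put $u=(z-B^Tx)^T\theta=\varepsilon-e$. It is a function of $s$, so $E[ue|s]=0$. Then (\ref{errors}) gives $E[u|x]=0$ and $E[u^2|x]=\sigma_\varepsilon^2-\sigma^2$. This constant equals $E[u^2]=\delta^2$. Therefore
\[
W:=h^{-1/2}\sumH tu\tod\Nor(0,\delta^2P\Sigma P).
\]
If $n=0$, then $R=0$. Otherwise, by (\ref{Bhat}), with probability tending to one,
\[
R=w_1\sqrt{\kappa_N}\,\Big(\frac1n\sumI tx^T\Big)\Big(\frac1h\sumH xx^T\Big)^{-1}\frac1{\sqrt h}\sumH xu .
\]
If $\kappa=0$, this is $o_p(1)$ and the assertion follows. If $\kappa>0$, then $n\to\infty$. Since $E[tx^T]\Sigma_{xx}^{-1}x=t$, (LLN) gives
\begin{equation}\label{R}
R=\sqrt{\kappa_N}\,\{aW+o_p(1)\}.
\end{equation}

Let $0<\kappa<\infty$. The claimed limit does not involve $h/N$, so by passing to subsequences we may assume that $h/N$ converges. Divide the observations into three independent groups: the first period, $H$, and the rest of the second period. Apply (CLT) to $t\varepsilon$ on the first group and to $se$ on the third. On $H$ apply it, with normalization $h^{-1/2}$, to the pair $(se,tu)$, whose two parts are uncorrelated because $E[e|s]=0$. It follows that $U$ and $W$ converge jointly to independent normal vectors. By (\ref{R}),
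\[
U-R\tod\Nor(0,\Phi+\kappa a^2\delta^2P\Sigma P),
\]
and (\ref{identity}) and (\ref{lln}) give the stated limit.

Finally, let $\kappa=\infty$ and $\theta\ne0$. Then $\delta^2>0$, so the limit law of $W$ has no atom at zero, and (\ref{R}) gives $\|R\|\topr\infty$. Since $U$ and $A/N$ are bounded in probability, (\ref{identity}) forces $\sqrt N\|\widetilde\eta-\eta\|\topr\infty$. $\Box$

\end{document}
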